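# A Conditional Adaptive Resampling Test for Forward Regression With Exponentially Many Predictors

Claude

*Autonomous unpublished manuscript*

The adaptive resampling test (ART) of McKeague and Qian (2015) rests on a bootstrap consistency theorem for one selection step among a fixed number $p$ of predictors. This article extends that theorem to any fixed number of steps of forward regression and to $(\log p)^3=o(n)$. A weighted bootstrap estimates the conditional law of the next selected predictor and its slope. It gives asymptotically exact conditional p-values under heteroscedasticity of unknown form, without randomizing the selection. We assume sub-Gaussian predictors whose small subsets are well conditioned, and nondegenerate errors with eight moments. If the errors have conditional mean zero, the result is uniform over all regression coefficients, including ties. If they are only uncorrelated with the predictors, it covers well-separated strong effects plus an arbitrary weak signal. The coefficients already in the model are eliminated by an approximately sufficient statistic, constructed from a vanishing fraction of the sample with no sparsity assumption.

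KEY WORDS: Bootstrap; Family-wise error rate; Heteroscedasticity; Nonregular asymptotics; Selective inference

## 1. INTRODUCTION

Forward regression is often run with a significance test at each step. The best remaining predictor enters if it is more strongly related to the outcome than the best of many irrelevant predictors would be. Such a test is hard to calibrate, because both the current model and the candidate are chosen from the data.

McKeague and Qian (2015; hereafter MQ) treated the first step. Their Theorem 2 shows that a bootstrap indexed by a local parameter consistently estimates the law of the slope of the most correlated predictor. The errors need only be uncorrelated with the predictors. However, $p$ is fixed, the coefficients have the form $\beta_0+n^{-1/2}b_0$, and the best predictor must be unique away from the null. MQ left open both growing dimension and stepwise use. In the discussion of their article, Barut and Wang (2015) proposed refitting the model at each step. Leeb (2015) expected a stepwise test to suffer from nonuniformity, since its null hypothesis is composite.

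We address the two questions together, under the conditions of Section 2. The main obstacle is to eliminate the coefficients of the predictors already selected. With constant error variance, one conditions on their least-squares estimate. Under heteroscedasticity the appropriate statistic involves the inverse of an unknown $p\times p$ matrix, and $p$ may far exceed $n$. Theorem 1 constructs an adequate substitute. Theorem 2, the main result, establishes bootstrap consistency conditionally on the selection path. Two consequences are family-wise error control over a fixed number of steps, and a growing-dimension version of MQ's theorem for their own bootstrap.

Several results cover testing without previous selection. Tang, Wang, and Barut (2018) allowed a given set of conditioning variables, with $p$ fixed. Hill (2026) calibrated the largest marginal slope for dependent data, under conditions that include $\log p=o(n^{1/4})$. Gaussian approximation of maxima (Chernozhukov, Chetverikov, and Kato 2013) is now available with sharp or nearly sharp rates for arbitrary covariance (Chernozhukov et al. 2026; Lopes and Masini 2026). Belloni, Fang, and Shen (2024) studied the maximizing index. Kozbur (2020) analyzed heteroscedastic forward selection with conservative thresholds.

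The closest work on later steps is the selective max-$t$ test of Fithian et al. (2015), which builds on Buja and Brown (2014). It is exact for homoscedastic normal errors. We take from it the idea of conditioning on the path and on a sufficient statistic for the selected model. For the different, truncated Gaussian pivot, Tibshirani et al. (2018) gave asymptotic theory with fixed dimension and constant variance, and Tian and Taylor (2017) allowed growing dimension with known variances. Tian and Taylor (2018) and Markovic and Taylor (2016) obtained selective limit theorems by randomizing the selection. We know of no earlier asymptotically exact selected-model test for ordinary forward regression with $p\gg n$ and unknown heteroscedasticity.

Section 2 formulates the problem, and Section 3 gives the procedure and results. Section 4 shows that ignoring the path can drive the family-wise error rate arbitrarily close to one. Section 5 discusses limitations, and the remaining proofs are in the Appendix.

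## 2. FORWARD REGRESSION AND NONREGULARITY

Let $X=(X_0,\dots,X_p)^T$ with $X_0=1$, and suppose that

$$Y=X^T\beta+\epsilon,\qquad E[\epsilon X]=0.$$

We observe $n$ iid copies, with empirical distribution $\mathbb P_n$. The dimension and the distribution may depend on $n$. We write $\|\cdot\|_r$ for the $L^r$ norm and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. For vectors and matrices, $|\cdot|$, $|\cdot|_1$, and $|\cdot|_\infty$ are the entrywise Euclidean, sum, and maximum norms.

A *model* is a set $D$ of indices containing $0$. For $k\notin D$, take the least-squares residual of $X_k$ on $X_D$, regarded as a linear function of $X$. Let $\hat d_{D,k}$ be its empirical root mean square, and let $\hat u_{D,k}$ be the residual divided by $\hat d_{D,k}$. The population versions are $d_{D,k}$ and $u_{D,k}$. Put

$$t_{D,k}=\sqrt n\,\mathbb P_n[\hat u_{D,k}Y].$$

Starting from $D_0=\{0\}$, forward regression chooses $k_i\notin D_{i-1}$ and $\sigma_i=\pm1$ to maximize $\sigma_it_{D_{i-1},k_i}$, and sets $D_i=D_{i-1}\cup\{k_i\}$. Ties are broken by any rule. Fix $s$ with $0\le s<p$. The first $s$ pairs $(k_i,\sigma_i)$ form the *path* $\hat\pi$, with model $\hat A$. The next predictor and its fitted slope satisfy

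$$\hat k\in\arg\max_{k\notin\hat A}|t_{\hat A,k}|,\qquad \sqrt n\,\hat\theta=t_{\hat A,\hat k}/\hat d_{\hat A,\hat k}.$$

We wish to test

$$H_0:\ \beta_k=0\text{ for all }k\notin\hat A .$$

When $s=0$, these are the statistic and hypothesis of MQ. When $s\ge1$, the null law of $\hat\theta$ given $\hat\pi$ depends on $\sqrt n\beta_{\hat A}$, which cannot be estimated consistently.

Let $\mathcal V$ be the linear span of $X_0,\dots,X_p$. We assume the following for a constant $K\ge1$.

- **(C1)** $\|v\|_{\psi_2}\le K\|v\|_2$ for all $v\in\mathcal V$.
- **(C2)** $EXX^T$ is nonsingular, and its principal submatrices of order at most $s+3$ have eigenvalues in $[1/K,K]$.
- **(C3)** $\|\epsilon\|_8\le K$, and $E[\epsilon^2v^2]\ge K^{-1}Ev^2$ for all $v\in\mathcal V$.

Condition (C2) permits equicorrelated predictors. The lower bound in (C3) holds if $E(\epsilon^2\mid X)\ge1/K$. We also assume one of the following, where $\lambda$ is the tuning parameter of Section 3.

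- **(M1)** $E(\epsilon\mid X)=0$. There is no restriction on $\beta$.
- **(M2)** $\operatorname{sd}(X^T\beta)\le K$, and there is a nonrandom path $\pi_0$ of length $r\le s$, with model $A_0$, having two properties. At each of its steps, the chosen value of $\sigma\sqrt nE[u_{D,k}Y]$ exceeds all competing values by at least $\lambda^2$. The population residual of $X^T\beta$ on $X_{A_0}$ has $L^2$ norm at most $K\lambda^{-2}$.

The path $\pi_0$ may be empty. Since $\lambda\le n^{1/6}$ below, (M2) includes every signal with $\operatorname{sd}(X^T\beta)\le Kn^{-1/3}$. In particular, it includes MQ's nonregular case $\beta=n^{-1/2}b_0$, with no uniqueness assumption.

## 3. CONDITIONAL ADAPTIVE RESAMPLING TEST

When $s\ge1$ we use an independent pilot sample of size $2m$, where $m\le n$. When $s=0$ no pilot is needed, and one may take $m=n$. Define

$$L=\log(np),\quad \omega=\min\Big(\frac{\lambda}{\sqrt L},\frac{m^{1/6}}{\lambda}\Big),\quad \kappa=\log\omega,\quad \Delta=\sqrt{L/m},\quad \nu=\lambda\sqrt\omega .$$

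Throughout, $C$ denotes constants depending only on $(K,s)$, and $\omega$ is assumed to exceed such a constant. Quantities involving a singular sample matrix may be defined arbitrarily.

For a model $A$ of size $s+1$ and a local parameter $b$, put

$$Y_b=Y-n^{-1/2}\sum_{k\notin A}b_kX_k.$$

At the true value $b=\sqrt n\beta$, we have $Y_b=X_A^T\beta_A+\epsilon$. Under (M1), the optimal instrument for $\beta_A$ is $h=X_A/E(\epsilon^2\mid X)$ (Chamberlain 1987). It makes $X_A-\epsilon^2h$ orthogonal to every function of $X$. We shall need only approximate orthogonality to each predictor and to $h$ itself.

*The instrument.* Attach to each observation independent variables $\xi\sim N(0,I_{s+1})$ and $J$, uniform on $\{1,\dots,m\}$. From the first half of the pilot, compute the empirical distribution $\mathbb P^\circ$ and the least-squares residual function $e^\circ$ of $Y_b$ on $X_A$. For an $\mathbb R^{s+1}$-valued function $h=FX+F'\xi$, put

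$$\|h\|_\circ^2=\mathbb P^\circ|FX|^2+|F'|^2,\qquad \Psi(h)=\{X_A-(e^\circ)^2h\}\,(X^T,h^T).$$

Start with a zero matrix $S_0$ of the same size as $\Psi$, and repeat the following for $i=1,\dots,m$. Scalar functions act entrywise.

1. Let $\Phi_{i-1}$ be the sum of the entries of $\cosh S_{i-1}$. Write $\sinh(S_{i-1})/\Phi_{i-1}=(N_1,N_2)$, where $N_2$ consists of the last $s+1$ columns.
2. Put $h(\tau)=(\tau I-N_2)^{-1}(N_1X+\kappa\Delta\xi)$. Decrease $\tau$ from infinity until $\|h(\tau)\|_\circ=\kappa$ or $\tau=0$, and call the result $h_i$.
3. Evaluate $\Delta\Psi(h_i)$ at the $i$th observation of the second half of the pilot. Clip its entries to $[-1,1]$, and add it to $S_{i-1}$ to obtain $S_i$.

Step 2 stops before any singularity, because $\|h(\tau)\|_\circ\ge\kappa\Delta|(\tau I-N_2)^{-1}|$. The instrument is $h=h_A:=h_J$.

This construction adapts defensive forecasting (Vovk, Takemura, and Shafer 2005) and its exponential-weights and variational forms (Gupta et al. 2021; Farina and Perdomo 2026). Moments involving $h$ refer to a new observation, with the pilot held fixed.

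**Theorem 1.** Assume (C1)–(C3), and let $b=\sqrt n\beta$. With probability at least $1-Cm^{-1/3}$, the following holds for every model $A$ of size $s+1$. We have $E[\epsilon h_A]=0$, each coordinate of $h_A$ has sub-Gaussian norm at most $C\kappa$, and

$$\big|E[(X_A-\epsilon^2h_A)(X^T,h_A^T)]\big|_\infty\le C\kappa^4\Delta. \tag{1}$$

*The bootstrap.* Take $A=\hat A$, and compute from the main sample

$$\hat M=\mathbb P_n[hX_A^T],\qquad \tilde\beta=\hat M^{-1}\mathbb P_n[hY_b],\qquad \hat g_{D,k}=\mathbb P_n[\hat u_{D,k}X_A].$$

Let $\tilde\epsilon=Y_b-X_A^T\tilde\beta$, and let $\hat\epsilon$ be the least-squares residual of $Y_b$ on $X_A$. With $\mathbb G_n^*=\sqrt n(\mathbb P_n^*-\mathbb P_n)$ denoting the nonparametric bootstrap process, define

$$t^*_{D,k}=\sqrt n\,\mathbb P_n[\hat u_{D,k}(Y-\tilde\epsilon)]+\mathbb G_n^*\big[\hat\epsilon\,(\hat u_{D,k}-\hat g_{D,k}^T\hat M^{-1}h)\big]. \tag{2}$$

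The first term is the fitted signal. The second is resampled noise, with the part explained by $\tilde\beta$ removed. Let $\hat k^*$ maximize $|t^*_{A,k}|$, and put $\sqrt n\hat\theta^*=t^*_{A,\hat k^*}/\hat d_{A,\hat k^*}$.

Each draw is weighted by how nearly it reproduces the observed path:

$$w_\pi(x)=\prod_{i=1}^s\frac{\exp(\lambda\sigma_ix_{D_{i-1},k_i})}{\sum_{k\notin D_{i-1}}2\cosh(\lambda x_{D_{i-1},k})},\qquad Q_b^*(B)=\frac{E^*[w_{\hat\pi}(t^*)1_B]}{E^*w_{\hat\pi}(t^*)}.$$

Here $E^*$ is expectation given the data. The p-value is $\hat p(b)=Q_b^*(|\hat\theta^*|\ge|\hat\theta|)$.

When $s=0$, the weight is one and $h$ drops out of (2). Apart from centering, we then have MQ's process $\mathbb V_n^*(b)$, with the Gram matrix held fixed and the residuals computed at $b$.

To specify the conditioning, let $\mathcal G$ be generated by the pilot and, under (M1), also by $(X_i,\xi_i,J_i)_{i\le n}$. Let $\mathcal H$ be generated by $\mathcal G$, $\hat\pi$, and $\sqrt n\tilde\beta+\zeta/\nu$. Here $\zeta$ is an independent vector of iid standard logistic variables. This small perturbation accommodates discrete data and is not used by the procedure. When $s=0$, let $\mathcal H=\mathcal G$ be generated by the design under (M1), and be trivial under (M2).

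**Theorem 2.** Fix $s$ and $K$. Assume (C1)–(C3) and either (M1) or (M2), and let $b=\sqrt n\beta$. Then

$$E\sup_{c\in\mathbb R^p}\Big|Q_b^*\big(\sqrt n\hat\theta^*\le c_{\hat k^*}\big)-P\big(\sqrt n\hat\theta\le c_{\hat k}\mid\mathcal H\big)\Big|\le C\omega^{-1/3}, \tag{3}$$

and

$$E\sup_{0<\gamma<1}\big|P(\hat p(b)\le\gamma\mid\mathcal H)-\gamma\big|\le C\omega^{-1/3}. \tag{4}$$

Both bounds tend to zero, uniformly over the distributions satisfying the assumptions, if $\lambda/\sqrt{\log(np)}\to\infty$ and $\lambda=o(m^{1/6})$.

Constant vectors $c$ in (3) give the Kolmogorov distance for the slope. Letting the entries tend to $\pm\infty$ gives the total variation distance for the selected index.

*Forward stepwise procedure.* The bootstrap uses $b_k$ only for $k\notin\hat A$. Hence $\hat p(0)=\hat p(\sqrt n\beta)$ whenever $H_0$ holds, and the test involves no unknown parameter. Compute $\hat p(0)$ after $0,1,\dots,s$ selections, and stop at the first value exceeding $\gamma$.

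**Corollary 1.** Under the conditions of Theorem 2:

(i) The probability that this procedure rejects a true null is at most $\gamma+C\omega^{-1/3}$.

(ii) Suppose also that $\operatorname{sd}(X^T\beta)\le K$. With probability at least $1-Cm^{-1/3}$, the p-value after $s$ selections is at most $1/n$ whenever the selected model $A$ satisfies $\max_{k\notin A}|E[u_{A,k}Y]|\ge\nu/\sqrt n$.

*Choice of the tuning parameters.* Taking $\lambda=L^{1/4}m^{1/12}$ makes the bounds in Theorem 2 equal to $C(L^3/m)^{1/36}$. If $(\log p)^3=o(n)$, the choice $m=\lceil(nL^3)^{1/2}\rceil$ makes both this error and the pilot fraction tend to zero. If $\lambda/\sqrt L$ instead diverges slowly, the detection threshold in (ii) exceeds $\sqrt{L/n}$ by an arbitrarily slowly growing factor.

*The original ART.* The same proof covers MQ's unmodified statistic,

$$\sqrt n(\hat\theta_n^*-\hat\theta_n)1_{|T_n|\vee|T_n^*|>\lambda_n'}+\mathbb V_n^*(b_0)1_{|T_n|\vee|T_n^*|\le\lambda_n'}. \tag{5}$$

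The notation is theirs, except that $\lambda_n'$ denotes their threshold. In particular, $T_n$ is the selected $t$-statistic, and $\theta_n$ below is the population slope of the most correlated predictor.

**Corollary 2.** Assume (C1)–(C3) with $s=0$, $p\ge2$, $(\log p)^3=o(n)$, $\lambda_n'/\sqrt L\to\infty$, and $\lambda_n'=o(\sqrt n)$. Put $\mu_k=\sqrt n\operatorname{cov}(X_k,Y)/\operatorname{sd}(X_k)$. Suppose that one of the following holds.

(a) $\operatorname{sd}(X^T\beta)\le K\sqrt{L/n}$, and either all $\mu_k$ vanish or the largest $|\mu_k|$ exceeds the others by $1/K$.

(b) $\operatorname{sd}(X^T\beta)\le K$, the largest $|\mu_k|$ exceeds the others by $\sqrt n/K$, and the corresponding slope estimator has asymptotic variance at least $1/K$.

Then the Kolmogorov distance between the conditional law of (5), with $b_0=\sqrt n\beta$, and the law of $\sqrt n(\hat\theta_n-\theta_n)$ tends to zero in probability.

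## 4. AN EXAMPLE

Setting all weights equal to one amounts to applying the first-step test to residualized variables, as if $\hat A$ were fixed. The following example confirms Leeb's concern for this refitted form of stepwise ART.

**Proposition 1.** Let $\gamma,\eta\in(0,1)$. There are fixed $p$ and $s$, normal predictors, independent $N(0,1)$ errors, and a sequence of coefficient vectors for which the unweighted procedure has limiting family-wise error rate at least $1-\eta$.

*Proof.* Take independent standard normal variables $a_l,b_l,w_l,v_{l1},v_{l2}$, for $l=1,\dots,N$. Use the $4N+1$ predictors

$$a_l,\qquad b_l,\qquad z_{li}=a_l+b_l+w_l+v_{li}/2,\qquad \bar w=N^{-1/2}\sum_lw_l,$$

and let $Y=n^{-1/4}\sum_l4^{-l}(a_l+b_l)+\epsilon$. For fixed $N$,

$$t_{D,k}=\sqrt nE[u_{D,k}Y]+\sqrt n\,\mathbb P_n[\epsilon u_{D,k}]+o_P(1).$$

Suppose that $a$, $b$, and one $z$ have entered from each block before $l$. In units of $n^{1/4}4^{-l}$, the population criteria within block $l$ are, to two decimals:

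| Already entered from block $l$ | Remaining $a_l$ or $b_l$ | Remaining $z_{li}$ |
|---|---|---|
| Nothing | 1.00 | 1.11 |
| One $z_{li}$ | 0.46 | 0.22 |
| One $z_{li}$ and one of $a_l,b_l$ | 0.75 | 0.16 |

The criteria are zero for earlier blocks, below $0.28$ for later blocks, and of order $N^{-1/2}$ for $\bar w$. For large $N$, therefore, each block contributes one $z_{li}$ and then $a_l$ and $b_l$, with probability tending to one. The winning $z_{li}$ is the one with the larger $\mathbb P_n[\epsilon v_{li}]$. All these steps reject, because their statistics diverge.

After $s=3N$ selections, $H_0$ is true. The residual of $w_l$ is $(w_l-2v_{li})/5$ for the winning $i$. Thus the criterion for $\bar w$ converges in distribution to

$$(5N)^{-1/2}\sum_l\{G_{l0}-2\max(G_{l1},G_{l2})\},$$

where the $G_{li}$ are independent standard normal variables. This limit has mean $-2\sqrt{N/(5\pi)}$ and variance at most one.

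The remaining predictors have residual variances $1/5$ or $9/20$. So $\sqrt n|\hat\theta|$ is at least the absolute criterion for $\bar w$, with probability tending to one. The unweighted critical value is at most $\{10\log(2p/\gamma)\}^{1/2}+o_P(1)$. Taking $N$ large proves the claim. □

The example satisfies (C1)–(C3) and (M1), so the weighted procedure has limiting error rate at most $\gamma$ in it.

## 5. DISCUSSION

Theorem 2 carries bootstrap calibration of a selected slope from one step in fixed dimension to any fixed number of steps in exponential dimension. Its tail assumptions are stronger than those of MQ. When the errors are merely uncorrelated with the predictors, near ties among strong effects are not covered. In that case the sampling error of the Gram matrix affects the selection and may be correlated with the test statistic.

We do not claim that the error rate, or the dimension range among all resampling schemes, is optimal. The results concern the exact weighted bootstrap law. We have not studied its Monte Carlo cost or its finite-sample performance. Allowing $s$ to grow at a useful rate, and bounding the false-discovery rate along the path, remain open.

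## APPENDIX: PROOFS

Here $O(a)$ denotes a quantity bounded entrywise, uniformly over all indices, by $C\kappa^Ca$. Since $\kappa^C\omega^{-1/2}\le C\omega^{-1/3}$, it suffices to obtain errors $O(\omega^{-1/2})$. We freely take unions of $e^{CL}$ events of probability $e^{-C'L}$, where $C'$ can be chosen as large as needed.

Put $\rho=\sqrt L/\lambda^2$. The definition of $\omega$ gives $L^3\le m$ and

$$\max\big(\nu^3m^{-1/2},\ \nu^2\Delta,\ \nu\sqrt L\,m^{-1/3}\big)\le\omega^{-1},\qquad \Delta\sqrt L\le\rho,\qquad \nu\rho\le\lambda/\nu=\omega^{-1/2}. \tag{A.1}$$

**Lemma A.1.** Let $\mathcal U$ be a set of at most $e^{CL}$ functions of an observation, including $1$, with sub-Gaussian norms at most $C$. Let $\|e\|_8\le C$ and $L^3\le N\le n$. With probability at least $1-CN^{-1/3}$, an iid sample of size $N$ satisfies

$$\max_i|e_i|\le N^{1/6},\quad \max_i|v_i|\le C\sqrt L,\quad \mathbb P_N(e^6+v^6)\le C,\quad |(\mathbb P_N-E)e^avv'|\le C\sqrt{L/N}$$

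for all $v,v'\in\mathcal U$ and $a=0,1,2$.

*Proof.* The first two bounds follow from Markov's inequality and union bounds. Put $\bar e=e1_{|e|\le N^{1/6}}$. Since $E\bar e^{12}\le CN^{2/3}$, Chebyshev's inequality bounds $\mathbb P_N\bar e^6$.

If $E|Z|^k\le k!C^kB^{k-2}$ for all $k\ge2$, Bernstein's inequality gives $|(\mathbb P_N-E)Z|\le C(\sqrt{L/N}+BL/N)$, except with probability $e^{-C'L}$. Apply this to $Z=\bar e^avv'$ with $B=N^{1/3}$, and to $Z=v^61_{|v|\le C\sqrt L}$ with $B=L^2$. By Hölder's inequality, truncating $e$ changes $E[e^avv']$ by at most $CN^{-2/3}$. □

*Proof of Theorem 1.* We use the following inequality of Liaw et al. (2017). Suppose that the $Z_i$ are iid, $EZ_iZ_i^T=I$, and $\|g^TZ_i\|_{\psi_2}\le K|g|$ for all $g$. For a bounded set $T$, with probability at least $1-2e^{-u^2}$,

$$\sup_{g\in T}\Big|\Big\{\sum_{i\le m}(g^TZ_i)^2\Big\}^{1/2}-\sqrt m|g|\Big|\le C\Big(E\sup_{g\in T}|g^TG|+u\sup_{g\in T}|g|\Big),$$

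where $G$ is standard normal. Apply it to the whitened predictors and the corresponding image of the unit $\ell_1$ ball. This gives

$$\big|\{\mathbb P^\circ(g^TX)^2\}^{1/2}-\|g^TX\|_2\big|\le C\Delta|g|_1\quad\text{for all }g. \tag{A.2}$$

Lemma A.1 and (C2) also give $\|e^\circ-\epsilon\|_8\le C\Delta$ for all $A$. Condition on a first half of the pilot with these two properties. Then (C3) holds for $e^\circ$, with a different constant.

In Step 2 of the construction, $|(\tau I-N_2)^{-1}|\le1/\Delta$ and $|N_1|_1\le1$. The coefficients of $X$ in each coordinate of $h_i$ therefore have $\ell_1$ norm at most $1/\Delta$. By (A.2), $\big|\|h_i\|_2-\|h_i\|_\circ\big|\le C$. Hence $\|h_i\|_2\le2\kappa$, and $\|h_i\|_2\ge\kappa/2$ if $\tau>0$. The sub-Gaussian bound follows from (C1), and $E[\epsilon h_i]=0$ is immediate.

Write $\bar\Psi_i=E\Psi(h_i)$. Since $N_1X+N_2h_i=\tau h_i-\kappa\Delta\xi$,

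$$\langle(N_1,N_2),\bar\Psi_i\rangle\le\tau\big(C\|h_i\|_2-\|h_i\|_2^2/C\big)+C\kappa^2\Delta\le C\kappa^2\Delta. \tag{A.3}$$

Each entry of $\Psi(h_i)$ has $L^2$ norm at most $C\kappa^2$, and clipping changes a number $x$ by at most $x^2$. Let $I_i=S_i-S_{i-1}$, and let $E_i$ denote expectation given the preceding observations. Then, entrywise,

$$E_iI_i^2\le C\kappa^4\Delta^2,\qquad |E_iI_i-\Delta\bar\Psi_i|\le C\kappa^4\Delta^2. \tag{A.4}$$

For $|a|\le1$, we have $\cosh(x+a)\le\cosh x+a\sinh x+a^2\cosh x$. With (A.3) and (A.4), this gives $E_i\Phi_i\le(1+C\kappa^4\Delta^2)\Phi_{i-1}$. As $m\Delta^2=L$, Markov's inequality yields $|S_m|_\infty\le C\kappa^4L$, except with probability $e^{-C'L}$.

Similarly, $E_ie^{\pm I_i}\le\exp(\pm E_iI_i+C\kappa^4\Delta^2)$ entrywise. It follows that $|S_m-\sum_iE_iI_i|_\infty\le C\kappa^4L$, with the same exceptional probability. Using (A.4) again,

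$$\Big|m^{-1}\sum_i\bar\Psi_i\Big|_\infty\le C\kappa^4\Delta .$$

This average is $E\Psi(h_J)$. Replacing $e^\circ$ by $\epsilon$ costs at most $C\kappa^2\Delta$. A union bound over $A$ completes the proof. □

Two further lemmas are needed for Theorem 2. The first is a relative-error form of the smoothing and interpolation arguments of Chatterjee (2005) and Chernozhukov, Chetverikov, and Kato (2013). Related bounds for smooth selection weights appear in Tian and Taylor (2018).

Call $e^{a_0(x)}/\sum_{i\ge0}e^{a_i(x)}$ a *choice probability* if each $a_i(x)$ is a constant plus a multiple, at most $\nu$ in absolute value, of one coordinate of $x$. Write $\ell(a)=1/(1+e^{-a})$. The logistic density is $\ell(a)\ell(-a)$.

**Lemma A.2.** Let $f$ be a product of at most $C$ choice probabilities.

(i) $|\log f(x)-\log f(x')|\le C\nu|x-x'|_\infty$.

(ii) Let $U=\sum_iU_i$, where the $U_i$ are independent and centered and $\nu|U_i|_\infty\le1$. For any centered normal vector $G$ and any $\mu$,

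$$\Big|\log\frac{Ef(\mu+U)}{Ef(\mu+G)}\Big|\le C\Big(\nu^3\max_j\sum_iE|U_{ij}|^3+\nu^2|\operatorname{cov}U-\operatorname{cov}G|_\infty\Big).$$

*Proof.* Part (i) is immediate. For (ii), give term $i$ of each factor the mass $1_{i=0}+e^{a_i}/\sum_le^{a_l}$. Let $\chi_j(x)$ be the total mass of the terms that use coordinate $j$, so that $\sum_j\chi_j\le C$. Derivatives of $\log\sum_ie^{a_i}$ are joint cumulants under the probabilities proportional to $e^{a_i}$. Consequently $|\nabla^2f|_1\le C\nu^2f$, and Hölder's inequality gives

$$|\nabla^3f[g,g',g'']|\le C\nu^3f\sum_j\chi_j\big(|g_j|^3+|g_j'|^3+|g_j''|^3\big).$$

Moreover, $f\chi_j$ changes by at most a factor $C$ under a shift of maximum norm $1/\nu$.

Take $G$ independent of $U$. Put $V_t=\mu+\sqrt tU+\sqrt{1-t}\,G$ and $F(t)=Ef(V_t)$. Gaussian integration by parts gives

$$2F'(t)=t^{-1/2}\sum_iE\nabla f(V_t)[U_i]-E\langle\nabla^2f(V_t),\operatorname{cov}G\rangle .$$

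Expand the $i$th term about $V_t-\sqrt tU_i$, which is independent of $U_i$. The leading term has mean zero. In the Hessian term, replace $U_i$ by an independent copy and move the argument back to $V_t$. The result is $E\langle\nabla^2f(V_t),\operatorname{cov}U_i\rangle$.

By independence and the stability of $f\chi_j$, the two remainders are at most $C\nu^3\sum_jE[(f\chi_j)(V_t)]E|U_{ij}|^3$. Summing over $i$ bounds $|F'(t)|/F(t)$ by the right side of (ii). Integrate over $t$. □

The next lemma applies recursively the two-replica identity familiar from spin glasses (Talagrand 2011). Consider a finite tree of depth at most $C$. Each edge $i$ has a *score* $a_i(x)$, which is a constant or $\pm x_j$ for some $j$. A *soft walk* chooses each successive edge with probability proportional to $e^{qa_i(x)}$. A *greedy walk* chooses a largest score.

**Lemma A.3.** Let $x=\mu+G$, where $G$ is centered normal, with dimension at most $e^{CL}$ and variances at most $V$. Let $w$ be positive, bounded, and smooth, with $|\nabla\log w|_1\le\Lambda$. Write $\tilde E$ for expectation under the law of $x$ reweighted by $w$.

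(i) If $|g|_1\le2$ and $t\ge0$, then $\tilde Ee^{tg^TG}\le\exp(2Vt^2+2V\Lambda t)$.

(ii) Suppose that $V\le C$ and that the difference of any two sibling scores has variance at least $1/C$. Under the reweighted law, two conditionally independent soft walks differ with probability at most $C(\sqrt L+\Lambda)/q$.

(iii) For every fixed $x$, the probability that a soft walk differs from the greedy walk is at most twice the probability that two independent soft walks differ.

*Proof.* (i) The Gaussian shift formula gives

$$\tilde Ee^{tg^TG}=e^{t^2\operatorname{var}(g^TG)/2}\,\frac{Ew\{x+t\operatorname{cov}(G,g^TG)\}}{Ew(x)}.$$

The variance is at most $4V$, and the shift has maximum norm at most $2Vt$.

(ii) Part (i) with $t=\sqrt L$ gives $\tilde E|G|_\infty\le C(\sqrt L+\Lambda)$. Let $P_\alpha(x)$ be the probability of reaching node $\alpha$, and let $p_i(x)$ be the probabilities of its outgoing edges. Put

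$$\varepsilon_l=\tilde E\sum_{\alpha\text{ at depth }l}P_\alpha\Big(1-\sum_ip_i^2\Big).$$

Let $G^i=a_i(x)-a_i(\mu)$, and let $\partial_i$ denote differentiation in the direction $\operatorname{cov}(G,G^i)$. Summing over nodes at depth $l$, integration by parts gives

$$\tilde E\sum_{\alpha,i}P_\alpha p_iG^i=\tilde E\sum_{\alpha,i}P_\alpha p_i\,(\partial_i\log p_i+\partial_i\log P_\alpha+\partial_i\log w).$$

The left side is at most $\tilde E|G|_\infty$, and $|\partial_i\log w|\le C\Lambda$. Also,

$$\sum_ip_i\,\partial_i\log p_i=\frac q2\sum_{i,i'}p_ip_{i'}\operatorname{var}(G^i-G^{i'})\ge\frac qC\Big(1-\sum_ip_i^2\Big).$$

Finally, $|\partial_i\log P_\alpha|\le Cq\sum_{i'}(1-p_{i'})$, where the sum is over the edges leading to $\alpha$. After summation against $P_\alpha$, this contributes at most $Cq\sum_{l'<l}\varepsilon_{l'}$. Thus

$$q\varepsilon_l\le C(\sqrt L+\Lambda)+Cq\sum_{l'<l}\varepsilon_{l'}.$$

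The two walks differ with probability at most $\sum_l\varepsilon_l$, so induction on $l$ proves (ii).

(iii) If some leaf has probability $P>1/2$, it is the greedy leaf, and two walks differ with probability at least $1-P$. Otherwise they differ with probability at least $1/2$. □

*Proof of Theorem 2.* Condition on a pilot for which the conclusion of Theorem 1 holds. In Steps 1–5, assume (M1), or (M2) with $r=0$. When $s=0$, omit the pilot, the instrument, and all quantities derived from them.

*Step 1: Linearization.* Let $j$ index the criteria $t_{D,k}$ and the scaled slopes $t'_{D,k}=t_{D,k}/\hat d_{D,k}$, for all $|D|\le s+1$. Each has the form $t_j=\sqrt n\mathbb P_n[\hat u_jY]$. Let $u_j$ be the population version of $\hat u_j$, and extend (2) to all these indices. Put

$$\mathbb Z(v)=\sqrt n\,\mathbb P_n[\epsilon v],\qquad \hat\mu_j=\sqrt n\,\mathbb P_n[\hat u_jX^T\beta].$$

Define $\mu_j=\hat\mu_j$ under (M1), and $\mu_j=\sqrt nE[u_jY]$ under (M2). In both cases $\mu$ is $\mathcal G$-measurable.

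Apply Lemma A.1 to the main sample with $e=\epsilon$. Let $\mathcal U$ contain the predictors, the coordinates of every $h_A/\kappa$, and the normalized population residuals of $X^T\beta$ on $X_0$ and, under (M2), on $X_{A_0}$. Zero residuals are omitted. Call the resulting event $\mathcal E$.

On $\mathcal E$, (C2) shows that the coefficients of $\hat u_j$ are bounded and within $C\sqrt{L/n}$ of those of $u_j$. Under (M2) we may center $X^T\beta$ in $\hat\mu_j$, so that $|\hat\mu_j-\mu_j|\le C\sqrt L\operatorname{sd}(X^T\beta)\le C\rho$.

For each $A$, put $\Omega_A=E[\epsilon^2hh^T]$ and $\Gamma_j=E[\epsilon^2u_jh]$. For a unit vector $a$, (1) gives $a^TE[\epsilon^2hX_A^T]a\ge1/(2K)$. The Cauchy–Schwarz inequality then gives $a^T\Omega_Aa\ge1/C$. It also follows from (1) that, on $\mathcal E$,

$$\hat M=\Omega_A+O(\Delta),\qquad \Gamma_j=E[u_jX_A]+O(\Delta),\qquad \hat g_j=\Gamma_j+O(\Delta). \tag{A.5}$$

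In particular, $\Gamma_j=O(\Delta)$ for the indices with $D=A$.

Let $\hat\delta_A=\sqrt n(\tilde\beta-\beta_A)=\hat M^{-1}\mathbb Z(h)$. Since $\mathbb Z(v)=O(\sqrt L)$ on $\mathcal U$, (A.1) gives, simultaneously for all $j$ and $A$,

$$t_j=\mu_j+\mathbb Z(u_j)+O(\rho),\qquad \hat\delta_A=\mathbb Z(\Omega_A^{-1}h_A)+O(\rho). \tag{A.6}$$

*Step 2: A Gaussian model.* Let $G(v)$ be a centered Gaussian process with covariance $E[\epsilon^2vv']$. Put $x_j=\mu_j+G(u_j)$ and $z_A=G(\Omega_A^{-1}h_A)$. Given $z_A=y$, the array $x$ has the law of

$$\mu_j+\Gamma_j^Ty+G(r_j),\qquad r_j=u_j-\Gamma_j^T\Omega_A^{-1}h_A. \tag{A.7}$$

For distinct pairs $(k,\sigma)$ and $(k',\sigma')$, the function $\sigma u_{D,k}-\sigma'u_{D,k'}$ involves at most $s+3$ predictors. Its coefficient on $X_k$ is at least $1/C$ in absolute value. By (C2) and (C3), the corresponding Gaussian variance is at least $1/C$. The same holds for each slope coordinate. For $D=A$ these lower bounds persist in (A.7), because $\Gamma_j=O(\Delta)$. All variances, conditional or not, are at most $C$.

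Define a *soft outcome* $o=(k,\sigma,\vartheta)$ of an array $x$ at $A$ as follows. Draw $(k,\sigma)$ with probability proportional to $\exp(\nu\sigma x_{A,k})$. Then put $\vartheta=x'_{A,k}+\zeta'/\nu$, where $x'_{A,k}$ is the slope coordinate and $\zeta'$ is standard logistic.

For a path $\pi$ with model $A$, draw $x$ from (A.7) reweighted by $w_\pi$. Let $\bar Q_{\pi,y}$ be the law of two conditionally independent soft outcomes of this array. Its density is a constant times $E[w_\pi f]/Ew_\pi$, where $f$ is a product of choice probabilities.

Changing $y$ to $y'$ changes $\log w_\pi$ by $O(\lambda|y-y'|)$ and $\log f$ by $O(\nu\Delta|y-y'|)$. Hence

$$\|\bar Q_{\pi,y}-\bar Q_{\pi,y'}\|_{TV}=O(\lambda|y-y'|). \tag{A.8}$$

For $c\in\mathbb R^p$, the triple $(k,\sigma,1_{\vartheta\le c_k})$ is a soft walk of depth two with $q=\nu$. Its second step compares the scores $x'_{A,k}$ and $c_k$. By Lemma A.3(ii) with $\Lambda=2s\lambda$, the two triples differ with $\bar Q_{\pi,y}$-probability at most $C\omega^{-1/2}$.

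This has the following consequence. Let $x$ be *any* random array whose pair of soft outcomes is within total variation distance $\varepsilon$ of $\bar Q_{\pi,y}$. Let $k(x)$ maximize $|x_{A,k}|$. Then Lemma A.3(iii) gives

$$\sup_c\big|P(x'_{A,k(x)}\le c_{k(x)})-\bar Q_{\pi,y}(\vartheta\le c_k)\big|\le3\varepsilon+C\omega^{-1/2}. \tag{A.9}$$

*Step 3: The bootstrap.* Work on $\mathcal E$, with $A=\hat A$. Since $Y-\tilde\epsilon=X^T\beta+n^{-1/2}X_A^T\hat\delta_A$, the first term of (2) is

$$\hat\mu_j+\hat g_j^T\hat\delta_A=\mu_j+\Gamma_j^T\hat\delta_A+O(\rho).$$

The second term is $\mathbb G_n^*[\hat\epsilon\hat r_j]$, where $\hat r_j=\hat u_j-\hat g_j^T\hat M^{-1}h$. Both $\hat r_j-r_j$ and $\hat\epsilon-\epsilon$ are combinations of at most $C$ members of $\mathcal U$, with coefficients $O(\Delta)$. By Lemma A.1 and Hölder's inequality, the centered bootstrap summands $U_i$ therefore satisfy

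$$|U_i|_\infty=O(\sqrt L\,n^{-1/3}),\qquad \max_j\sum_iE^*|U_{ij}|^3=O(n^{-1/2}). \tag{A.10}$$

For the same reasons, their sum has covariances $E[\epsilon^2r_jr_{j'}]+O(\Delta)$.

Apply both parts of Lemma A.2 to the numerator and the denominator of the weighted density of two soft outcomes of $t^*$. By (A.1), that density is within a factor $\exp\{O(\omega^{-1/2})\}$ of the density of $\bar Q_{\hat\pi,\hat\delta_A}$. No lower bound on $E^*w_{\hat\pi}$ is needed.

Put $\hat y=\hat\delta_{\hat A}+\zeta/\nu$, so that $\mathcal H$ is generated by $\mathcal G$, $\hat\pi$, and $\hat y$. We have $|\zeta|_\infty\le\kappa$, except with probability $C/\omega$. Thus (A.8) and (A.9) give, except with probability $C/\omega$,

$$\sup_c\big|Q_b^*(\sqrt n\hat\theta^*\le c_{\hat k^*})-\bar Q_{\hat\pi,\hat y}(\vartheta\le c_k)\big|=O(\omega^{-1/2}). \tag{A.11}$$

*Step 4: The data.* Let $W$ list all the $u_j$ and the coordinates of all the $\Omega_A^{-1}h_A$. Let

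$$T=\{|\epsilon|\le n^{1/6},\ |W|_\infty\le C\kappa\sqrt L\},$$

with $C$ large enough that $P(T^c)\le Cn^{-4/3}$. Put

$$U_i=n^{-1/2}\{\epsilon_iW_i1_{T_i}-E(\epsilon_iW_i1_{T_i}\mid\mathcal G)\}.$$

Under either model, $E(\epsilon_iW_i\mid\mathcal G)=0$. Hölder's inequality gives $E[|\epsilon|\,|W|_\infty1_{T^c}]=O(\sqrt L/n)$. So, except with probability $Cn^{-1/3}$, $\mathbb Z(W)-\sum_iU_i$ equals a $\mathcal G$-measurable vector whose maximum norm has expectation $O(\Delta)$.

Given $\mathcal G$, the $U_i$ are independent. They satisfy the bounds in (A.10), and their sum has covariance $E[\epsilon^2WW^T]+O(\Delta)$. Under (M2), this follows directly from the moment assumptions. Under (M1), it holds except with probability $Cn^{-1/3}$, by Lemma A.1 applied with

$$e=\{E(|\epsilon|^3\mid X)\}^{1/3}\qquad\text{and}\qquad e=\{\operatorname{var}(\epsilon1_{|\epsilon|\le n^{1/6}}\mid X)\}^{1/2}.$$

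For the latter choice, $0\le E(\epsilon^2\mid X)-e^2\le2E(\epsilon^21_{|\epsilon|>n^{1/6}}\mid X)$. The resulting covariance bias is $O(n^{-2/3})$.

From arrays $(x,z)$, generate $(\pi,\pi',y,o,o')$ as follows. Draw $\pi$ and $\pi'$ independently with probabilities $w_\pi(x)$. With $A$ the model of $\pi$, put $y=z_A+\zeta/\nu$ and draw two soft outcomes $o,o'$ at $A$. At every point, the density of this quintuple is a constant times a product of at most $C$ choice probabilities in $(x,z)$.

Compare its law given $\mathcal G$ for the data arrays $(t,\hat\delta)$ with its law for the Gaussian arrays. By (A.6), Lemma A.2, and (A.1), their expected total variation distance is $O(\omega^{-1/2})$.

In the Gaussian model, Lemma A.3(ii) with $w=1$ and $q=\lambda$ gives $P(\pi\ne\pi')\le C/\omega$. Also, given $(\pi,z_A)$, the pair $(o,o')$ has law $\bar Q_{\pi,z_A}$. By (A.8), replacing this law by $\bar Q_{\pi,y}$ costs $O(\lambda/\nu)$ in total variation.

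For the data, it follows from Lemma A.3(iii) that $\pi=\hat\pi$, except with probability $O(\omega^{-1/2})$. Now draw $o,o'$ from $t$ at $\hat A$. Given $\mathcal G$, the law of $(\hat\pi,\hat y,o,o')$ is then within expected distance $O(\omega^{-1/2})$ of a law with conditional kernel $\bar Q$.

If two joint laws are at total variation distance $\varepsilon$, their conditional kernels are at average distance at most $2\varepsilon$. Applying (A.9) conditionally on $\mathcal H$ therefore gives

$$E\sup_c\big|P(\sqrt n\hat\theta\le c_{\hat k}\mid\mathcal H)-\bar Q_{\hat\pi,\hat y}(\vartheta\le c_k)\big|=O(\omega^{-1/2}). \tag{A.12}$$

*Step 5: Conclusion.* Together, (A.11) and (A.12) prove (3). The function $\bar F(a)=\bar Q_{\hat\pi,\hat y}(|\vartheta|\ge a)$ is continuous and $\mathcal H$-measurable. By (A.11), $\hat p(b)=\bar F(\sqrt n|\hat\theta|)+O(\omega^{-1/2})$, except with probability $C/\omega$. By (A.12), the conditional law of $\bar F(\sqrt n|\hat\theta|)$ is within expected Kolmogorov distance $O(\omega^{-1/2})$ of the uniform law. This proves (4).

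*Step 6: Condition (M2) with $r>0$.* If $D\supseteq A_0$, we may replace $X^T\beta$ in $\hat\mu_j$ by its residual on $X_{A_0}$. Hence $\hat\mu_j-\mu_j=O(\rho)$ still holds for these indices. For the other indices, both $t_j$ and $E^*t_j^*$ equal $\mu_j+O(\sqrt L)$ on $\mathcal E$. Thus $\hat\pi$ begins with $\pi_0$, and the bootstrap means have gaps of at least $\lambda^2/2$ along $\pi_0$.

Factor $w_{\hat\pi}=w^0w^1$, where $w^0$ contains the first $r$ factors. Steps 2–5, applied to the paths extending $\pi_0$, prove the theorem for the weight $w^1$. Including $w^0$ changes the weighted law by at most $E^*[w^1(1-w^0)]/E^*w^1$ in total variation.

Let $a$ be a difference of two scores, with $E^*a(t^*)\le-B$. By (A.10) and Lemma A.2, we may replace $t^*$ by a normal array with the same mean and covariance, at the cost of a bounded factor. Then $\ell(\lambda a)\le e^{\sqrt La}$ and Lemma A.3(i) give

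$$\frac{E^*[w^1\ell(\lambda a(t^*))]}{E^*w^1}\le C\exp\{-B\sqrt L+O(\lambda\sqrt L)\}. \tag{A.13}$$

The quantity $1-w^0$ is bounded by a sum of at most $2rp$ terms $\ell(\lambda a)$, each with $B=\lambda^2/2$. Their total contribution is at most $e^{-\lambda}\le1/\omega$. □

*Proof of Corollary 1.* (i) Let $B_i$ be the event that the null is true for the first time after $i$ selections. This event is determined by the path of length $i$. By (4), the probability of $B_i$ together with rejection at that step is at most $\gamma P(B_i)+C\omega^{-1/3}$. Under (M2) we use this for $i\ge r$, since the earlier nulls are false when the path begins with $\pi_0$. Any false rejection requires rejection of the first true null, so summing over $i$ proves (i).

(ii) Take $b=0$, and let $e_A$ be the population residual of $Y$ on $X_A$. It satisfies (C3) with a different constant. Under (M1), this is because $E(e_A^2\mid X)\ge E(\epsilon^2\mid X)$. Under (M2), it is because $\|e_A-\epsilon\|_4\le C\lambda^{-2}$ for $A\supseteq A_0$.

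For fixed $A$, the only properties of the error used in proving (1) were (C3) and orthogonality to $X_A$. Since $\hat A$ is independent of the pilot, (1) holds at $\hat A$ with $e_A$ in place of $\epsilon$, except with probability $Cm^{-1/3}$. As in Step 1, $\hat M^{-1}$ is then bounded on $\mathcal E$.

Moreover, $\hat\epsilon-\epsilon$ is a combination of at most $C$ members of $\mathcal U$ with bounded coefficients. So (A.10) holds, the bootstrap variances are $O(1)$, and (A.13) holds with $w_{\hat\pi}$ in place of $w^1$.

The bootstrap slopes at $D=A$ have mean zero, while the assumed signal gives $\sqrt n|\hat\theta|\ge\nu/C$ on $\mathcal E$. Use $1_{a\ge0}\le2\ell(\lambda a)$, and apply (A.13) with $B=\nu/C$ to each signed slope. Summing gives $\hat p(0)\le e^{-L}\le1/n$. □

*Proof of Corollary 2.* Take $m=n$, and choose $\lambda$ so that $\omega\to\infty$. On $\mathcal E$, apply Bernstein's and Chebyshev's inequalities conditionally on the data. With conditional probability tending to one,

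$$\max_{v,v'\in\mathcal U}\big\{|(\mathbb P_n^*-\mathbb P_n)vv'|+|(\mathbb P_n^*-\mathbb P_n)\epsilon v|\big\}\le C\Delta,\qquad (\mathbb P_n^*-\mathbb P_n)\epsilon^2=o(1).$$

We work on these events.

In case (a), (M2) holds with $r=0$. Also $|T_n|\vee|T_n^*|\le C\sqrt L$, so (5) equals $\mathbb V_n^*(b_0)$. MQ's residual differs from $\epsilon$ by a combination of three members of $\mathcal U$ with coefficients $O(\Delta)$. By the gap condition, their centering term is $\sqrt n\theta_n+O(\Delta\sqrt L)$.

It follows that $\mathbb V_n^*(b_0)+\sqrt n\theta_n$ is the selected slope of an array

$$\mu_j+\mathbb G_n^*[\epsilon u_j]+O(\Delta\sqrt L).$$

Our array $t^*$ has the same expansion. By Lemma A.2(i), the pairs of soft outcomes of the two arrays are at total variation distance $o_P(1)$. Step 3, (A.9), and (A.12) now give the result.

In case (b), the sample and the bootstrap both select the best population predictor, and $|T_n|\ge\sqrt n/C$. Thus (5) is the ordinary bootstrap of one fixed slope. Linearization and Lyapunov's theorem give the same nondegenerate normal approximation to both laws. □
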